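# Limits on Gradient Propagation in Wide Batch Normalized Residual Networks Initialized with Bounded Row Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Panigrahi, Chen and Kuo bounded the gradient variance in a batch normalized residual network whose squared weight row norms lie in an interval $[c,d]$. Their bound suggests linear growth over $N$ blocks, but it loses a Kantorovich constant in every block. We study how far it can be improved at initialization. We assume fully connected layers, independent Gaussian weights, white Gaussian inputs and output gradients, and a fixed batch size of at least four, and we let the width tend to infinity before the depth.

Let $r=d/c$, and let $\kappa>1$ be the gradient gain of one residual branch. When the entries within each row share a variance, the Kantorovich constant can be removed and the gradient variance grows by $O(N^\kappa)$. Unequal rows can lower this exponent. Its smallest value is $1+(\ln\cosh\omega+o(1))/\ln r$ as $r\to\infty$, where $\omega>0$ solves $\omega=\kappa\tanh\omega$. We prove this by a lower bound and a matching construction. When variances may also differ within a row, we find the smallest and largest exponents exactly for every $r$. Linear growth is impossible for every fixed $r$.

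## 1. Introduction

Very deep networks are commonly built from batch normalization (BN) (Ioffe and Szegedy, 2015) and residual blocks (He et al., 2016). BN divides each channel by its standard deviation across the batch. Since every block adds variance to the channel, later blocks have a smaller relative effect, and the gradient changes slowly from block to block.

Panigrahi, Chen and Kuo (2018) quantified this effect for a *scale*, that is, a run of $N$ blocks of equal width. For blocks of equal weight variance, their simplified bound on the growth of the gradient variance through block $L$ is proportional to

$$K_L\,\frac{L}{L-1}. \tag{1}$$

The fractions telescope to $N$, which is also the growth of the forward variance. The factor $K_L$ appears because BN divides by a quantity proportional to a squared row norm $X$ of a weight matrix. They assume $c\le X\le d$ and apply the Kantorovich inequality

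$$E(X)\,E(1/X)\le \frac{(1+r)^2}{4r},\qquad r=\frac dc,$$

to each layer of the block. For any $r>1$, the product of these constants is exponential in $N$. Their bounded-row hypothesis thus leaves open the whole range from linear to exponential growth.

We make three contributions, all for the infinitely wide Gaussian model of Sec. 3.

First, we remove the Kantorovich loss when each row has identically distributed entries. In this class, equal rows already give the largest exponent.

Second, we find the smallest exponent in the same class, with the sharp leading constant for large $r$. It approaches the linear law at rate $1/\ln r$. The construction uses the same collection of row variances in every block and changes only which rows are large.

Third, for general variance profiles we determine both extreme exponents at every $r$.

Sec. 2 reviews earlier work, and Sec. 3 reduces the network to a variance recursion. Sec. 4 contains the first two contributions and Sec. 5 the third. We conclude in Sec. 6. All proofs are given in the appendices.

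## 2. Review of Related Work

Balduzzi et al. (2017) and Taki (2017) derived linear growth of the gradient variance in simplified models of batch normalized resnets. De and Smith (2020) studied the linear growth of the forward variance.

Yang et al. (2019) showed, in a mean field analysis at the batch-symmetric fixed point, that a normalized layer multiplies the gradient variance by a constant larger than one. For ReLU this constant tends to $\pi/(\pi-1)$ for large batches; see also Luther and Seung (2019). The work closest to ours is Labatie (2019). For identically distributed weights, he obtained power-law bounds on the sensitivity of batch normalized resnets, with exponents expressed through assumed bounds on the branches. Thus, neither the per-layer constant nor power-law growth is new here. Our subject is the best and the worst exponent allowed by the bounded-row hypothesis.

Hayou et al. (2021) stabilized unnormalized resnets with one scalar per block, and their scalars tend to zero. LayerScale (Touvron et al., 2021) uses one learnable scalar per channel and block. Our row variances play the role of such scalars, but stay bounded above and below. Soleymani et al. (2026) showed that specially chosen weights of bounded norm give normalized feedforward networks exponentially large Lipschitz constants. Here only the variances are chosen, and the weights remain random.

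We borrow three ideas. The conditional Gaussian argument for wide networks is standard (e.g., Matthews et al., 2018). We propagate a perturbation forward, as Labatie does. The order of channels in our construction is the double sweep of the symmetric Gauss–Seidel method (see Xiao et al., 2019).

## 3. Gradient Propagation Through A Scale

### 3.1 BN and ReLU Sub-layers

Fix a batch size $B\ge4$. Let $P$ be the orthogonal projection of $\mathbb R^B$ onto the space $H$ of vectors with zero sum. For one channel $z\in\mathbb R^B$, put

$$BN(z)=\gamma\left(\sqrt B\,\frac{Pz}{|Pz|}+a\mathbf 1\right),\qquad \phi(z)=P\,ReLU(BN(z)).$$

All channels share the shift $a=\beta/\gamma$. We require $a>-\sqrt{B-1}$, so that $\phi$ is not identically zero.

Let $\xi\sim N(0,P)$, and choose $\gamma>0$ so that $E|\phi(\xi)|^2=B-1$. This fixes the unit in which weight variances are measured. With $D\phi$ denoting the Jacobian, define

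$$\chi=\frac{E\|D\phi(\xi)\|_F^2}{B-1},\qquad \kappa=\chi^2 .$$

We check in Appendix A that $1<\chi<\infty$. The number $\chi$ is the rate of Yang et al. (2019, Theorems 3.9 and 3.10). For $a=0$ it decreases to $\pi/(\pi-1)$ as $B\to\infty$, which gives $\kappa\approx2.15$. We use this limit only in numerical illustrations.

### 3.2 Resnet Scale

The output of block $L$ is a matrix $y_L\in\mathbb R^{n\times B}$ with one row per channel. We start from $y_1$ with independent $N(0,1)$ entries. Following Panigrahi et al., we represent each CONV sub-layer by a matrix and use two layers per branch:

$$y_L=y_{L-1}+\hat W_L\,ReLU\Big(BN\big(\tilde W_L\,ReLU(BN(y_{L-1}))\big)\Big),\qquad 2\le L\le N .$$

The channels are split into $m$ equal groups, where $m$ is arbitrary. The weights are centered Gaussians, independent of each other and of $y_1$. An entry of $\hat W_L$ leading from group $j$ to group $i$ has variance $(m/n)\hat S_{L,ij}$, and $\tilde S_L$ describes $\tilde W_L$ in the same way. We call these nonnegative matrices the *profile*.

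The rows of $\tilde S_L$ have positive sums. Since BN is scale invariant, we may take these sums to be one. The *row variance*

$$x_{L,i}=\sum_j\hat S_{L,ij}$$

is the limiting squared norm of a row of $\hat W_L$ in group $i$. We take $c=1$, the variance of the input, so that the bounded-row hypothesis reads

$$1\le x_{L,i}\le r. \tag{2}$$

We set $x_{1,i}=1$. Three nested classes of profiles will be compared.

- **Model-1:** All entries of a weight matrix have the same variance, which may depend on the block.
- **Model-2 (flat rows):** All entries of a row have the same variance, which may depend on the group and the block.
- **Model-3:** The profile is arbitrary.

### 3.3 Variance Analysis

We backpropagate a *white* gradient $\Delta y_N$, whose rows are independent $N(0,P)$ vectors, independent of the network and its input. Gradients pass through the batch mean and the batch variance. The resulting gradient $\Delta y_1$ has zero mean across the batch. Hence, $\|\Delta y_1\|_F^2/\|\Delta y_N\|_F^2$ is the growth across the scale of the gradient variance, averaged over channels.

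Let $Q_{L,ij}=(\hat S_L\tilde S_L)_{ij}/x_{L,i}$. The rows of $Q_L$ sum to one. Define recursively

$$v_{L,i}=\sum_{J=1}^Lx_{J,i},\qquad u_{L,i}=1+\kappa\sum_{J=2}^Lx_{J,i}\,(Q_Js_{J-1})_i,\qquad s_{L,i}=\frac{u_{L,i}}{v_{L,i}}. \tag{3}$$

Let $V_L$, $G_L$ and $M_L$ be the averages over $i$ of $v_{L,i}$, $u_{L,i}$ and $s_{L,i}$, respectively.

**Proposition 1.** *Fix $N$, $m$ and a profile with positive row variances. As $n\to\infty$,*

$$\|\Delta y_1\|_F^2\,/\,\|\Delta y_N\|_F^2\to G_N\quad\text{in probability.}$$

The proof is in Appendix A. It does not assume independence between the forward and backward passes.

### 3.4 Discussion

In Eq. (3), $v_{L,i}$ is the forward variance of a channel and $u_{L,i}$ is the variance of a propagated perturbation. We call their ratio $s_{L,i}$ the *sensitivity* of group $i$. Induction gives $1\le s_{L,i}\le\kappa^{L-1}$.

Under (2), we have $N\le V_N\le rN$. The linear law suggested by (1) corresponds to $G_N=V_N$. The excess $G_N/V_N$ and the mean $M_N$ are both weighted averages of the $s_{N,i}$, so bounds on the sensitivities apply to both.

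## 4. Gradient Propagation with Flat Rows

In Model-2, every entry of $Q_L$ equals $1/m$. Eq. (3) becomes

$$s_{L,i}=\frac1{v_{L,i}}\sum_{J=1}^Lx_{J,i}\,b_J,\qquad b_1=1,\quad b_{J}=\kappa M_{J-1}\ \ (J\ge2). \tag{4}$$

Block $L$ therefore rewrites a fraction $x_{L,i}/v_{L,i}$ of each channel in group $i$. The new content has $\kappa$ times the current mean sensitivity.

### 4.1 Upper Bound

**Theorem 1.** *In Model-2 with any positive row variances,*

$$V_N\le G_N\le V_N^{\kappa}.$$

*In Model-1 under (2), $G_N=\Theta(N^\kappa)$, with constants depending only on $\kappa$ and $r$.*

The proof is in Appendix B. No Kantorovich constant appears, and the first statement does not need bounded rows. The second statement shows that the exponent is sharp, and that a bounded scalar in front of each branch cannot change it.

### 4.2 Lower Bound

Since $\kappa>1$, the equation

$$\omega=\kappa\tanh\omega$$

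has a unique positive root $\omega$.

**Theorem 2.** *For each $0<w<\omega$ there is $C=C(\kappa,w)>1$ such that, for all $r\ge1$, $m$ and $N$, every Model-2 profile satisfying (2) has*

$$\min_i s_{N,i}\ \ge\ C^{-1}N^{\ln\cosh w/\ln(Cr)} .$$

The proof is in Appendix C.

### 4.3 Matching Construction

We give one group the row variance $r$ and all other groups the row variance $1$. The heavy group sweeps through the channels, and successive sweeps run in opposite directions. Between sweeps, a spare group is heavy. Appendix D gives the schedule and proves the following.

**Theorem 3.** *For each $w>\omega$ there are $m$ and $C$, depending only on $\kappa$ and $w$, such that for every $r>C$ some Model-2 profile satisfies*

$$\max_i s_{N,i}\ \le\ C\,N^{\ln\cosh w/\ln(r/C)}\qquad\text{for all }N .$$

*In every block $L\ge2$ of this profile, exactly one group has row variance $r$ and the others have row variance $1$.*

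Let $G_N^{\min}(r)$ be the infimum of $G_N$ over all $m$ and all Model-2 profiles satisfying (2). Letting $w\to\omega$ in Theorems 2 and 3 gives our main result.

**Corollary 1.** *The lower and upper limits of $\ln G_N^{\min}(r)/\ln N$ as $N\to\infty$ are both*

$$1+\frac{\ln\cosh\omega+o(1)}{\ln r}\qquad(r\to\infty).$$

Theorem 3 requires large $r$. A smooth schedule, analyzed in Appendix E, gives some gain for every $r>1$.

**Theorem 4.** *For every $r>1$ there are $\eta>0$ and a Model-2 profile satisfying (2) with $G_N=O(N^{\kappa-\eta})$.*

### 4.4 Discussion

Theorems 2 and 3 have a common explanation. Under (2), every channel is almost entirely rewritten whenever the depth is multiplied by much more than $r$. A profile can only choose the order of rewriting. It is cheapest to rewrite the most sensitive channels first, and these are the ones rewritten last in the previous round. Each round then multiplies the sensitivity by about $\cosh\omega$.

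In the construction, all blocks have the same average weight variance, as assumed in deriving (1). After one uniformly random relabeling of the channels, all entries of all the $\hat W_L$ even have the same distribution. The gain comes from coordinating the rows across blocks.

Panigrahi et al. also observed that the gradient variance rises to a peak at the first block of each scale and dips at the boundary between scales. To compare consecutive peaks, append a second scale of width $kn$. Let its first block have a BN-ReLU-CONV shortcut. In that block, use identically distributed Gaussian entries in each matrix, with row variance $1/2$ at the end of each branch. Inject a white gradient at the end of the second scale.

**Corollary 2.** *As $n\to\infty$, the ratio of the mean gradient variances at the outputs of the first blocks of the two scales tends in probability to $k(\chi+\kappa)M_N/2$. In Model-2 under (2), with $r$ allowed to depend on $N$, this limit can be kept bounded if and only if $r\ge N^\delta$ for some $\delta>0$ and all large $N$. The same criterion holds for $G_N/V_N$.*

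The limit is derived in Appendix A. The criterion follows from Theorems 2 and 3, whose constants do not depend on $r$ or $N$. Hence, for fixed $r$, the dip cannot cancel the growth within a long scale.

## 5. Flat Rows vs Arbitrary Profiles

In Model-3, a block can also choose which channels it reads. For $\rho>0$, let $\lambda(\rho)$ be the unique positive root of

$$\lambda\left[1-\Big(1-\frac1\rho\Big)\kappa^{-1/\lambda}\right]=\kappa-1. \tag{5}$$

**Theorem 5.** *Fix $r\ge1$. Over all $m$ and all Model-3 profiles satisfying (2),*

$$\inf G_N=N^{1+\lambda(1/r)+o(1)},\qquad \sup G_N=N^{1+\lambda(r)+o(1)}\qquad(N\to\infty).$$

*As $r\to\infty$, we have $\lambda(1/r)\sim\ln\kappa/\ln r$ and $\lambda(r)\sim(\kappa-1-\ln\kappa)\,r$.*

The proof is in Appendix F. Table 1 compares the three models.

| Model | Smallest exponent | Largest exponent |
|---|---|---|
| Model-1 | $\kappa$ | $\kappa$ |
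| Model-2 | $1+(\ln\cosh\omega+o(1))/\ln r$ as $r\to\infty$ | $\kappa$ |
| Model-3 | $1+\lambda(1/r)$ | $1+\lambda(r)$ |

*Table 1: Exponents of $N$ in the growth of the gradient variance under (2).*

For $\kappa=(\pi/(\pi-1))^2$, we have $\ln\cosh\omega\approx1.41$ and $\ln\kappa\approx0.77$. At $r=10$, the extreme exponents in Model-3 are about $1.44$ and $6.11$. By comparison, the Kantorovich inequality at $r=10$ loses a factor of about three each time it is applied.

## 6. Conclusion and Future Work

For infinitely wide resnets with independent Gaussian weights and bounded row variances, the gradient variance grows at most polynomially and always faster than linearly. With flat rows, equal row variances give the largest exponent, while alternating sweeps give the smallest to leading order for large $r$. With arbitrary profiles, both extremes are given by Eq. (5).

The exact smallest exponent in Model-2 at a fixed $r>1$ remains open. Our analysis does not cover correlated inputs, spatial convolutions, trained weights, or depths that grow with the width. We have not tested whether the alternating initialization improves training.

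## Appendix A

We prove Proposition 1 and the limit in Corollary 2.

**The constant $\chi$.** On $H\setminus\{0\}$, the map $\phi$ is bounded, locally Lipschitz and homogeneous of degree zero. It is smooth outside a closed null set, and $\|D\phi(z)\|\le\gamma\sqrt B/|z|$. Since $\dim H\ge3$, we have $E|\xi|^{-2}<\infty$. Thus, $\chi<\infty$ and $\phi$ lies in the Gaussian Sobolev space.

Symmetry under permutations of the batch gives

$$E\phi(\xi)=0,\qquad E\big(\phi(\xi)\phi(\xi)^T\big)=P,\qquad E\big(D\phi(\xi)D\phi(\xi)^T\big)=\chi P. \tag{6}$$

The Gaussian Poincaré inequality states that $Var f(\xi)\le E|\nabla f(\xi)|^2$, with equality only for affine $f$. The coordinates of $\phi$ are bounded and nonconstant. Summing over them gives $\chi>1$.

**One layer.** Consider a random array $(z_\ell,t_\ell)\in H\times H$ indexed by the channels of one group, and let $\langle\cdot\rangle$ denote the average over $\ell$. We say that it has *type* $(v,u)$ if:

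- its empirical measure converges weakly in probability to $N(0,vP)\otimes N(0,uP)$;
- $\langle|t|^q\rangle$ is bounded in probability for every $q\ge1$.

In that case, $\langle|t|^2\rangle\to(B-1)u$ in probability. The zero array has type $(0,0)$. Put $\psi(z,t)=(\phi(z),D\phi(z)t)$.

**Lemma A.** *Let $(z_\ell,t_\ell)$ have type $(v,u)$ and be measurable with respect to a $\sigma$-field $\mathcal F_n$. Given $\mathcal F_n$, let $(z'_\ell,t'_\ell)$ be independent centered Gaussians in $H\times H$ with common covariance $\Sigma_n$. Suppose that $\Sigma_n\to\Sigma=\mathrm{diag}(v'P,u'P)$ in probability, where $v'>0$. Then the sum $(Z_\ell,T_\ell)$ of the two arrays has type $(v+v',u+u')$, and*

$$\big\langle\psi(Z,T)\psi(Z,T)^T\big\rangle\to\mathrm{diag}\Big(P,\ \chi\,\frac{u+u'}{v+v'}\,P\Big)\quad\text{in probability.}$$

*Proof.* Let $f$ be bounded and Lipschitz. The conditional variance of $\langle f(Z,T)\rangle$ is $O(1/n)$. Its conditional mean differs by $O(\|\Sigma_n^{1/2}-\Sigma^{1/2}\|)$ from $\langle\bar f(z,t)\rangle$, where $\bar f$ is the convolution of $f$ with $N(0,\Sigma)$. This proves weak convergence. The moment condition follows from the conditional Markov inequality.

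With probability tending to one, the first diagonal block of $\Sigma_n$ is at least $v'P/2$. On this event, the conditional densities of the $Z_\ell$ on $H$ are uniformly bounded. As $\dim H\ge3$, it follows that $\langle|Z|^{-5/2}\rangle$ is bounded in probability. By Hölder's inequality,

$$\big\langle(|T|/|Z|)^{9/4}\big\rangle\le\big\langle|Z|^{-5/2}\big\rangle^{9/10}\big\langle|T|^{45/2}\big\rangle^{1/10}.$$

Hence, $\langle|\psi(Z,T)|^{9/4}\rangle$ is bounded in probability. The map $\psi$ is continuous almost everywhere under the limiting law. Truncation now shows that $\langle\psi\psi^T\rangle$ converges to the expectation under that law. Eq. (6) and homogeneity give its diagonal blocks. The off-diagonal blocks vanish because the limiting $T$ is centered and independent of $Z$. ∎

**The scale.** Let $\mathcal J$ be the Jacobian of the map $y_1P\mapsto y_NP$ on $H^n$, so that $\Delta y_1=\mathcal J^T\Delta y_N$. Let $\delta_1$ be an independent array with independent $N(0,P)$ rows. The maps $\mathcal J$ and $\mathcal J^T$ have the same nonzero singular values. Therefore, $\|\Delta y_1\|_F^2$ has the same distribution as $\|\mathcal J\delta_1\|_F^2$.

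Let $\delta_L$ be the derivative of $y_LP$ in the direction $\delta_1$. We claim that $(y_LP,\delta_L)$ has type $(v_{L,i},u_{L,i})$ in group $i$, and that $\langle\psi\psi^T\rangle\to\mathrm{diag}(P,\chi s_{L,i}P)$ there. For $L=1$, this is Lemma A applied to the zero array.

Assume the claim for $L-1$. Given everything preceding $\tilde W_L$, the centered hidden channels of group $i$, paired with their derivatives, are independent Gaussians. Their common covariance is

$$\sum_j\tilde S_{L,ij}\langle\psi\psi^T\rangle_{\text{group }j}\ \to\ \mathrm{diag}\big(P,\ \chi(\tilde S_Ls_{L-1})_iP\big).$$

Apply Lemma A to these channels, and then condition on everything preceding $\hat W_L$. The branch outputs and their derivatives are again independent Gaussians, with covariance tending to

$$\mathrm{diag}\big(x_{L,i}P,\ \chi^2(\hat S_L\tilde S_Ls_{L-1})_iP\big).$$

A second application of Lemma A adds the shortcut and proves the claim for $L$.

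With probability tending to one, all the BN inputs have nondegenerate conditional Gaussian laws on $H$, so all derivatives used above exist. We obtain $\|\delta_N\|_F^2/n\to(B-1)G_N$. Since $\|\Delta y_N\|_F^2/n\to B-1$, Proposition 1 follows.

**Two scales.** By the same steps, the output of the first block of the second scale has type $(1,(\chi+\kappa)M_N/2)$ in every group. A fresh white perturbation started there has type $(1,1)$. The remaining recursion is linear in $u$, so the two squared gradient norms have limiting ratio $(\chi+\kappa)M_N/2$. Dividing them by the widths $n$ and $kn$ gives the factor $k$. ∎

## Appendix B

We first show that $b_L$ in Eq. (4) is nondecreasing. We have $b_2=\kappa>b_1$. If $b_1\le\dots\le b_L$, then $s_{L-1,i}\le b_L$. Since $s_{L,i}$ is a weighted average of these two numbers, $s_{L,i}\ge s_{L-1,i}$, and so $b_{L+1}\ge b_L$. Consequently,

$$1\le s_{L,i}\le b_L\le b_{L+1}\le\kappa b_L . \tag{7}$$

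We now prove Theorem 1. Summation by parts gives

$$s_{L,i}=b_L-\sum_{J<L}(b_{J+1}-b_J)\frac{v_{J,i}}{v_{L,i}} .$$

Let $g_J$ be the geometric mean of $v_{J,1},\dots,v_{J,m}$. By the AM–GM inequality, the average over $i$ of $v_{J,i}/v_{L,i}$ is at least $g_J/g_L$. These ratios have nonpositive coefficients in the last display. Averaging and undoing the summation by parts, we get

$$g_LM_L\le1+\sum_{J=2}^L(g_J-g_{J-1})\,\kappa M_{J-1}.$$

Convexity gives $\kappa g_{J-1}^{\kappa-1}(g_J-g_{J-1})\le g_J^\kappa-g_{J-1}^\kappa$. By induction, $M_L\le g_L^{\kappa-1}\le V_L^{\kappa-1}$. Using convexity once more,

$$G_N=1+\sum_{L=2}^N(V_L-V_{L-1})\,\kappa M_{L-1}\le V_N^\kappa .$$

The bound $G_N\ge V_N$ follows from (7).

In Model-1, write $x_L$ for the common row variance. Then

$$G_N=\prod_{L=2}^N\Big(1+\frac{\kappa x_L}{V_{L-1}}\Big),\qquad V_N^\kappa=\prod_{L=2}^N\Big(1+\frac{x_L}{V_{L-1}}\Big)^\kappa .$$

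The logarithms of corresponding factors differ by $O(r^2/L^2)$, which is summable. Thus, $G_N=\Theta(V_N^\kappa)=\Theta(N^\kappa)$. ∎

## Appendix C

We prove Theorem 2. Since $w<\omega$, we have $w<\kappa\tanh w$. Choose $0<\varepsilon<1/2$ so that $\alpha=w/(1-\varepsilon)$ satisfies

$$\alpha e^{\alpha\varepsilon}\le\kappa\tanh w. \tag{8}$$

In particular, $(1-\varepsilon)\kappa\ge1$. Let $T=\lceil r/\varepsilon\rceil$.

**Random marks.** Pick a group $I$ uniformly. Given $I$, mark each block $L$ independently with probability $x_{L,I}/v_{L,I}$. Block 1 is always marked. The conditional probability of no mark in $(J,L]$ is $v_{J,I}/v_{L,I}$. Hence, the last mark $\tau_L$ in $[1,L]$ equals $J$ with conditional probability $x_{J,I}/v_{L,I}$, and Eq. (4) gives

$$M_L=E(b_{\tau_L}).$$

For $k\ge1$, let $\sigma_k$ be the first mark in $(T^k,T^{k+1}]$, with $\sigma_k=\infty$ if there is none. By (2),

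$$\Pr(\sigma_k=\infty)\le r/T\le\varepsilon,\qquad \Pr(\sigma_k=J)\le r/J\le\varepsilon\quad(T^k<J\le T^{k+1}). \tag{9}$$

Let $Y_k=b_{\sigma_k}$ if $\sigma_k<\infty$, and $Y_k=0$ otherwise. Let $Y_0=1$.

**Claim.** *For $0\le q\le1-\varepsilon$ and every event $\mathcal E$ with $\Pr(\mathcal E)\ge\varepsilon+q$,*

$$E(Y_k\mathbf 1_{\mathcal E})\ge A_k\sinh(\alpha q),\qquad A_k=\frac{\cosh^kw}{\sinh w}. \tag{10}$$

For $k=0$, convexity gives $\sinh(\alpha q)/\sinh w\le q/(1-\varepsilon)\le q+\varepsilon$.

Assume the claim for $k-1$. Write $A=A_{k-1}$ and $p_L=\Pr(\sigma_k\le L)$ for $T^k\le L\le T^{k+1}$. We show by induction on $L$ that

$$M_L\ge A\sinh w\,\cosh(\alpha p_L)\qquad\text{whenever }p_L\le1-\varepsilon. \tag{11}$$

Suppose that the inequality in (11) holds at $J-1$. By (9), $p_J-p_{J-1}\le\varepsilon$. Using (8), for every $t\in[p_{J-1},p_J]$ we obtain

$$b_J=\kappa M_{J-1}\ge\kappa e^{-\alpha\varepsilon}A\sinh w\,\cosh(\alpha t)\ge\alpha A\cosh w\,\cosh(\alpha t). \tag{12}$$

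By (7), $b_{\tau_L}\ge b_{\sigma_k}$ when $\sigma_k\le L$, and $b_{\tau_L}\ge Y_{k-1}$ always. Apply (12) to the blocks $J\le L$, and apply (10) for $k-1$ with $q=1-\varepsilon-p_L$. This gives

$$\begin{aligned}M_L&\ge\sum_{J=T^k+1}^{L}(p_J-p_{J-1})b_J+E\big(Y_{k-1}\mathbf 1_{\sigma_k>L}\big)\\&\ge A\cosh w\,\sinh(\alpha p_L)+A\sinh(w-\alpha p_L)\\&=A\sinh w\,\cosh(\alpha p_L).\end{aligned}$$

This proves (11), including the case $L=T^k$, where the sum is empty.

Now let $\Pr(\mathcal E)\ge\varepsilon+q$. By (9), $\mathcal E$ meets $\{\sigma_k<\infty\}$ with probability at least $q$. Since $b_J$ is nondecreasing, $E(Y_k\mathbf 1_{\mathcal E})$ is at least the integral over $[0,q]$ of the step function equal to $b_J$ on $(p_{J-1},p_J]$. Each step involved has $p_{J-1}<1-\varepsilon$, so (12) applies. The integral is therefore at least $A\cosh w\,\sinh(\alpha q)$, which proves the claim.

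**Conclusion.** Taking $\mathcal E$ to be the whole space gives

$$M_{T^{k+1}}\ge E(Y_k)\ge\cosh^kw\qquad(k\ge0).$$

Suppose that $T^{k+2}\le N<T^{k+3}$. The blocks after $T^{k+1}$ supply at least a fraction $1-\varepsilon$ of $v_{N,i}$, and each has $b_J\ge\kappa M_{T^{k+1}}$. Thus,

$$s_{N,i}\ge(1-\varepsilon)\kappa\cosh^kw\ge(\cosh w)^{\log_TN-3}.$$

The final bound also holds for $N<T^2$, since $s_{N,i}\ge1$. Take $C=\max(2/\varepsilon,\cosh^3w)$. ∎

## Appendix D

We prove Theorem 3. Since $w>\omega$, we have $\kappa\tanh w<w$. Choose an integer $h$ so large that $m=h+1$ and $\alpha=w/h$ satisfy

$$\kappa\tanh w\le(m-3\kappa)\alpha. \tag{13}$$

Let $r>m^3$ and $T=\lfloor r/m^2\rfloor$, so that $T\ge m$.

**The schedule.** For $k\ge0$ and $1\le j\le h$, *burst* $(k,j)$ consists of the blocks

$$jT^k<L\le(j+1)T^k .$$

The bursts are disjoint because $T\ge m$. During burst $(k,j)$, the heavy group is $j$ if $k$ is even and $h+1-j$ if $k$ is odd. In all other blocks $L\ge2$, the heavy group is $m$. The heavy group has row variance $r$ and the others have row variance $1$.

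**One burst.** Let $\bar b_{k,j}=b_{(j+1)T^k}$. Fix $k\ge1$ and $L=(j+1)T^k$. Consider a group $i\le h$ that is not heavy in block $L$. Its latest burst is either $(k,j')$ with $j'<j$, or $(k-1,j')$ with $j'\le h-j$. Each of these bursts belongs to exactly one such group.

That burst contributes at least $rT^{k-1}$ to $v_{L,i}$. The later blocks contribute at most $L\le mT^k$, which is a fraction at most $mT/r\le1/m$ of $v_{L,i}$. By (4) and (7), $s_{L,i}$ is at most the value $\bar b$ of that burst plus $b_L/m$.

The two remaining groups have $s_{L,i}\le b_L$. Since $mb_L\le mb_{L+1}=\kappa\sum_is_{L,i}$, we get

$$(m-3\kappa)\,\bar b_{k,j}\le\kappa\Big(\sum_{j'<j}\bar b_{k,j'}+\sum_{j'\le h-j}\bar b_{k-1,j'}\Big). \tag{14}$$

**Induction.** We claim that

$$\bar b_{k,j}\le\kappa^h\cosh^kw\,\cosh(\alpha(j-1)).$$

For $k=0$, Eq. (7) gives $\bar b_{0,j}=b_{j+1}\le\kappa^h$. For the inductive step, put $t=\alpha(j-1)$. We have $\alpha(h-j)\le w-t$, and comparison with an integral gives

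$$\sum_{j'=1}^p\cosh(\alpha(j'-1))\le\frac{\sinh(\alpha p)}{\alpha}.$$

The bracket in (14) is therefore at most

$$\frac{\kappa^h\cosh^{k-1}w}{\alpha}\big(\cosh w\,\sinh t+\sinh(w-t)\big)=\frac{\tanh w}{\alpha}\,\kappa^h\cosh^kw\,\cosh t .$$

Eq. (13) completes the induction.

For $k=\lceil\log_TN\rceil$, it follows that

$$s_{N,i}\le b_N\le\bar b_{k,1}\le\kappa^h\cosh w\cdot N^{\ln\cosh w/\ln T}.$$

Since $T\ge r/m^3$, we may take $C=\max(m^3,\kappa^h\cosh w)$. ∎

## Appendix E

We prove Theorem 4. Let $x(\theta)=\frac{r+1}2+\frac{r-1}2\cos\theta$, and define

$$\bar v(\theta)=\int_0^1x(\theta+\ln t)\,dt=\frac{r+1}2+\frac{r-1}4(\cos\theta+\sin\theta).$$

The function $t\,\bar v(\theta+\ln t)$ is an antiderivative of $x(\theta+\ln t)$ in $t$. For $\lambda>0$, integration by parts gives

$$F_\lambda(\theta):=\frac1{\bar v(\theta)}\int_0^1x(\theta+\ln t)\,t^\lambda dt=1-\lambda\int_0^1t^\lambda\,\frac{\bar v(\theta+\ln t)}{\bar v(\theta)}\,dt .$$

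Over a period in $\theta$, the last ratio has geometric mean one. It is nonconstant unless $\ln t\in2\pi\mathbb Z$, so its arithmetic mean exceeds one for almost every $t$. Hence, the mean of $F_{\kappa-1}$ is strictly less than $1/\kappa$.

By continuity, we can choose $0<\lambda<\kappa-1$ and then a large $m$ such that

$$\max_\theta\ \frac\kappa m\sum_{i=1}^mF_\lambda(\theta+2\pi i/m)<1 .$$

Set $x_{L,i}=x(\ln L+2\pi i/m)$ for $L\ge2$. The integrands defining $\bar v$ and $F_\lambda$ are bounded, and uniformly Lipschitz away from $t=0$. Their Riemann sums therefore converge uniformly in $\theta$. Thus, there is $L_0$ such that

$$\frac\kappa m\sum_{i=1}^m\frac1{v_{L,i}}\sum_{J=1}^Lx_{J,i}(J/L)^\lambda\le1\qquad(L\ge L_0).$$

Eq. (4) now gives $M_L\le\kappa^{L_0}L^\lambda$ by induction. Therefore, $G_N\le V_Nb_N=O(N^{1+\lambda})$. ∎

## Appendix F

We prove Theorem 5. For $\lambda>0$, let

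$$I_+=\int_0^1(\kappa t^\lambda-1)_+\,dt,\qquad I_-=\int_0^1(1-\kappa t^\lambda)_+\,dt .$$

The ratio $I_-/I_+$ increases strictly and continuously from $0$ to $\infty$ with $\lambda$. Direct integration gives

$$I_-=\frac{\lambda\kappa^{-1/\lambda}}{1+\lambda},\qquad I_+-I_-=\frac{\kappa-1-\lambda}{1+\lambda}.$$

Thus, Eq. (5) is equivalent to $I_-=\rho I_+$ and has a unique root. This is an expectile equation in the sense of Newey and Powell (1987).

Put $d_{J,L}=\kappa((J-1)/L)^\lambda-1$ for $2\le J\le L$. By convergence of Riemann sums,

$$\max_{1\le x_J\le r}\sum_Jx_Jd_{J,L}=L\big(rI_+-I_-+o(1)\big), \tag{15}$$

$$\min_{1\le x_J\le r}\sum_Jx_Jd_{J,L}=L\big(I_+-rI_-+o(1)\big). \tag{16}$$

Let $A>0$. If $(Q_Js_{J-1})_i\le A(J-1)^\lambda$ for $2\le J\le L$, then Eq. (3) gives

$$u_{L,i}-AL^\lambda v_{L,i}\le1+AL^\lambda\Big(\sum_{J=2}^Lx_{J,i}d_{J,L}-1\Big). \tag{17}$$

Reversing the inequality in the hypothesis reverses (17).

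**Bounds for all profiles.** Let $\lambda>\lambda(r)$. Then (15) is nonpositive for all $L\ge L_0$, where $L_0$ depends only on $\kappa$, $r$ and $\lambda$. Take $A=\kappa^{L_0}$. The bound $s_{L,i}\le AL^\lambda$ holds for $L<L_0$, and (17) extends it to all $L$ by induction.

Let $0<\lambda<\lambda(1/r)$. Then (16) is at least one for all $L\ge L_0$, for a suitable $L_0$. Take $A=L_0^{-\lambda}$. The bound $s_{L,i}\ge AL^\lambda$ holds for $L<L_0$, and the reverse of (17) extends it to all $L$.

Since $N\le v_{N,i}\le rN$, these give the required upper bound on the supremum and lower bound on the infimum.

**Profiles attaining the bounds.** Take $m=N$. Let block $J$ read only group $J-1$, that is, $\tilde S_{J,ij}=\mathbf 1_{j=J-1}$. Then $(Q_Js_{J-1})_i=s_{J-1,J-1}$ for every $i$, and

$$u_{N,i}=1+\kappa\sum_{J=2}^Nx_{J,i}\,s_{J-1,J-1}. \tag{18}$$

The row variances of each group $L$ can be chosen separately. Set $x_{J,L}=1$ for $J>L$.

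For $0<\lambda<\lambda(r)$, let $(x_{J,L})_{2\le J\le L}$ attain the maximum in (15). This maximum is at least one for large $L$. The reverse of (17), used only with $i=L$, gives $s_{L,L}\ge AL^\lambda$ with $A>0$ independent of $N$. By (18), $G_N=\Omega(N^{1+\lambda})$.

For $\lambda>\lambda(1/r)$, let these row variances attain the minimum in (16) instead. This minimum is nonpositive for large $L$. Eq. (17) gives $s_{L,L}\le AL^\lambda$ with $A$ independent of $N$, and (18) gives $G_N=O(N^{1+\lambda})$.

Letting $\lambda$ approach the respective roots proves both exponents.

**Large $r$.** For $\rho=r\to\infty$, the root tends to infinity, and Eq. (5) reads

$$\lambda(1-\kappa^{-1/\lambda})+\frac{\lambda}{r}\,\kappa^{-1/\lambda}=\kappa-1 .$$

The first term tends to $\ln\kappa$, so $\lambda/r\to\kappa-1-\ln\kappa$.

For $\rho=1/r\to0$, the root tends to zero, and Eq. (5) reads $(r-1)\lambda\kappa^{-1/\lambda}=\kappa-1-\lambda$. Taking logarithms and multiplying by $\lambda$ gives $\lambda\ln r\to\ln\kappa$. ∎
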